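# A Short Proof of the Bernstein Approximation Theorem for Reference-Based Almost Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference-based almost stochastic dominance (RSD) constraint compares two random outcomes under all risk-averse utility functions near a given one. The main theorem of Hu and Stepanyan (2015) bounds the change in the feasible region when these functions are replaced by Bernstein polynomials. We give a short, self-contained proof based on Jensen's inequality and the variance of the binomial distribution. The theorem is false as printed, because its condition on the polynomial degree needs two corrections. We obtain its full conclusion under a condition weaker than the corrected one, and deduce the convergence of optimal values and solutions. An example shows that both corrections are needed and that our error bound has the best possible order.

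## 1 Introduction

Stochastic dominance ranks a random outcome above a benchmark when a whole class of utility functions agrees on the ranking. For outcomes in an interval $\Theta=[\underline\theta,\overline\theta]$ of length $L$, Hu and Stepanyan (2015) ask for agreement only within $\mathcal L_2$-distance $\epsilon$ of a reference function $u_{ref}$. For computation, they keep only Bernstein polynomials of degree $n$.

Let $\Psi^m(\delta)$ and $\Psi^m_n(\delta)$ be the sets of decisions that pass the exact and the polynomial test of order $m$ with margin $\delta$. Their main result, Theorem 2, asserts that for $\delta\in(0,1)$,

$$
\Psi^m_n(\delta)\subseteq\Psi^m(0)\subseteq\Psi^m_n(0)\subseteq\Psi^m(-\delta) \tag{1}
$$

whenever $\Lambda(n)\le\delta$. Here $M>1$ is a constant of the model, and

$$
\Lambda(n):=4\rho_n\Big(1+\frac Ln\Big),\qquad \rho_n:=\frac{M}{1-\epsilon}\,u_{ref}\Big(\underline\theta+\frac1{\sqrt n}\Big),
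$$

with $u_{ref}=1$ to the right of $\Theta$.

This statement needs repair. Take $\Theta=[0,2]$ with the uniform measure, $u_{ref}(x)=\sqrt{x/2}$ and $\delta=1/2$. Fix $n$ so that $\Lambda(n)\le\delta$ for all $\epsilon\le1/2$. Then choose $\epsilon\in(0,1/2]$ below the distance from $u_{ref}$ to the polynomials of degree at most $n$. No polynomial is admissible, so the polynomial test accepts every decision. It even accepts the sure outcome $0$ against the sure benchmark $2$, whose true margin is $-1$. Thus (1) fails.

There are two slips. First, the original proof needs $\Lambda(n)\le\delta\epsilon$, and the authors quote the condition in this form when proving their Theorem 3. Second, the classical estimate behind their Lemma 3.1 gives the factor $1+L/2$ rather than $1+L/n$. The corrected condition is therefore

$$
\Lambda^*(n):=4\rho_n\Big(1+\frac L2\Big)\le\delta\epsilon. \tag{2}
$$

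We prove (1) under a condition weaker than (2), for every order $m\ge2$, every interval and every measure. We also recover the printed statement when $L\le4$ and $\epsilon\ge1/3$.

The original proof imports an error estimate in terms of the modulus of continuity, which goes back to Popoviciu (1935). A second lemma evaluates the modulus and places the sampled coefficients in a set of enlarged radius. That lemma is then applied, at a reduced radius, to a mixture of $u_{ref}$ with a worst-case utility function, whose existence is assumed. Here one line, inequality (5), supplies all the approximation theory. We use a single radius, no modulus of continuity, no worst-case function and no quoted approximation theorem.

The ingredients have earlier sources. We keep from Hu and Stepanyan (2015) the idea of mixing with $u_{ref}$, an instance of the Slater-point argument of Robinson (1975). Reading a Bernstein polynomial as an expectation is due to Bernstein (1912). Kac (1938) and Mathé (1999) bounded the error for Hölder functions through the binomial variance (see also Cui and Pillichshammer (2026)). Gal (1995) showed that a monotone convex or concave function has a concave modulus of continuity, and applied this to positive linear operators. Inequality (5) is a one-sided form of these arguments, with the utility function serving as its own modulus.

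Later error bounds for sets of utility functions, such as those of Wu and Xu (2022) and Guo et al. (2024), concern piecewise linear approximation of different sets. All our references to the work of Hu and Stepanyan are to the 2015 preprint. We have not been able to consult their journal article (Hu and Stepanyan (2017)), and we know of no other proof of (1).

Section 2 recalls the utility set. Section 3 proves the approximation and convergence theorems. Section 4, which those proofs do not use, gives the sharpness example. Section 5 summarizes the results.

## 2 The Reference-Based Utility Set

The definitions in this section and the next follow Hu and Stepanyan (2015). Fix an integer $m\ge2$, numbers $M>1$ and $\epsilon\in[0,1]$, and a probability measure $\mu$ on $\Theta$. Write $\|\cdot\|$ for the norm of $\mathcal L_2(\mu)$, and put $K:=M/(1-\epsilon)$. Utility functions are continuous on $\Theta$ and $m$ times differentiable in its interior, so an infinite slope at $\underline\theta$ is allowed.

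**Definition 2.1.** The set $\mathfrak U^m(\epsilon)$ consists of the utility functions $u$ such that

- (A1) $(-1)^{i-1}u^{(i)}\ge0$ for $i=1,\dots,m$;
- (A2) $u(\underline\theta)=0$ and $u(\overline\theta)=1$;
- (A3) $\|u-u_{ref}\|\le\epsilon$;
- (A4) $u\le Ku_{ref}$ on $\Theta$ (no condition if $\epsilon=1$).

As in the original theorem, we assume throughout that $u_{ref}\in\mathfrak U^m(\epsilon)$. Every member of $\mathfrak U^m(\epsilon)$ is nondecreasing and concave, with values in $[0,1]$. Each of (A1)–(A4) is preserved by convex combinations.

## 3 The Optimization Model and Its Approximation

### 3.1 The RSD Constrained Model

Let $\mathfrak Z\subseteq\mathbb R^d$ be a set of decisions. The outcomes $X(z)$, $z\in\mathfrak Z$, and the benchmark $Y$ are random variables with values in $\Theta$. For a continuous function $g$ on $\Theta$, put

$$
\Pi(z,g):=\mathbb E[g(X(z))-g(Y)],
$$

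and define

$$
\pi^m(z):=\inf_{u\in\mathfrak U^m(\epsilon)}\Pi(z,u),\qquad \Psi^m(\delta):=\{z\in\mathfrak Z:\pi^m(z)\ge\delta\}.
$$

Model RSD-P maximizes a function $f:\mathbb R^d\to\mathbb R$ over $\Psi^m(0)$.

### 3.2 The Bernstein Model

For $n\ge m$ and $c=(c_0,\dots,c_n)$, let

$$
B_n(x;c):=\sum_{j=0}^n c_j\,\phi_{n,j}\Big(\frac{x-\underline\theta}{L}\Big),\qquad \phi_{n,j}(t):=\binom nj t^j(1-t)^{n-j}.
$$

Write $x_j:=\underline\theta+jL/n$, $Tu:=(u(x_0),\dots,u(x_n))$ and $\Delta c_j:=c_{j+1}-c_j$. The set $\mathfrak B^m_n(\epsilon)$ consists of the polynomials $B_n(\cdot;c)$ such that

- (B1) $(-1)^{i-1}\Delta^ic_j\ge0$ for $1\le i\le m$ and $0\le j\le n-i$;
- (B2) $c_0=0$ and $c_n=1$;
- (B3) $\|B_n(\cdot;c)-u_{ref}\|\le\epsilon$;
- (B4) $c_j\le\min\{1,Ku_{ref}(x_j)\}$ for all $j$ (only $c_j\le1$ if $\epsilon=1$).

The original paper writes (B3) in its expanded form, as a quadratic inequality in $c$. With $\inf\emptyset=+\infty$, define

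$$
\pi^m_n(z):=\inf_{p\in\mathfrak B^m_n(\epsilon)}\Pi(z,p),\qquad \Psi^m_n(\delta):=\{z\in\mathfrak Z:\pi^m_n(z)\ge\delta\}.
$$

Model BSD-P maximizes $f$ over $\Psi^m_n(0)$.

Both models are invariant under an increasing affine change of the variable $x$. In the proofs of Theorems 1–3 we therefore take $\Theta=[0,1]$. For $x\in[0,1]$, let $nS$ be binomial with parameters $n$ and $x$. Then

$$
B_n(x;Tu)=\mathbb E\,u(S),\qquad \mathbb ES=x,\qquad \operatorname{Var}S=\frac{x(1-x)}n\le\frac1{4n}.
$$

The easy half of (1) comes from Theorem 1 of Hu and Stepanyan (2015). We include its proof for completeness.

**Theorem 1.** $\mathfrak B^m_n(\epsilon)\subseteq\mathfrak U^m(\epsilon)$. *In particular,* $\pi^m\le\pi^m_n$.

*Proof.* Differentiating $i$ times gives

$$
B_n^{(i)}(x;c)=\frac{n!}{(n-i)!}\sum_{j=0}^{n-i}\Delta^ic_j\,\phi_{n-i,j}(x), \tag{3}
$$

so (B1) implies (A1). Conditions (B2) and (B3) are (A2) and (A3). By (B4) and Jensen's inequality, $B_n(x;c)\le K\,\mathbb E\,u_{ref}(S)\le Ku_{ref}(x)$. $\square$

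### 3.3 Relationship between the Two Models

The error is controlled by the following number, which is also invariant under the change of variable:

$$
\eta_n:=K\,u_{ref}\Big(\underline\theta+\frac{L}{4\sqrt n}\Big).
$$

**Theorem 2.** *Let $0<\epsilon<1$. If $\eta_n\le\epsilon$, then*

$$
\pi^m(z)\le\pi^m_n(z)\le\pi^m(z)+\Big(1+\frac1\epsilon\Big)\eta_n\qquad\text{for all }z\in\mathfrak Z. \tag{4}
$$

*Consequently, (1) holds whenever $(1+1/\epsilon)\eta_n\le\delta<1$.*

*Proof.* Take any $u\in\mathfrak U^m(\epsilon)$, and put

$$
\lambda:=\eta_n/\epsilon,\qquad v:=(1-\lambda)u+\lambda u_{ref}\in\mathfrak U^m(\epsilon),\qquad p:=B_n(\cdot;Tv).
$$

We have $v(x)-v(s)\le v((x-s)_+)$, by monotonicity if $s\ge x$, and by concavity and $v(0)=0$ if $s<x$. Also $\mathbb E(x-S)_+=\frac12\mathbb E|x-S|\le\frac12\sqrt{\operatorname{Var}S}\le\frac1{4\sqrt n}$. Two uses of Jensen's inequality, followed by (A4), now give

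$$
0\le v(x)-p(x)\le\mathbb E\,v\big((x-S)_+\big)\le v\Big(\frac1{4\sqrt n}\Big)\le\eta_n. \tag{5}
$$

The vector $Tv$ inherits (B2) and (B4) from $v$. It inherits (B1) because, by the mean value theorem, each of its $i$th differences is $n^{-i}$ times a value of $v^{(i)}$. It satisfies (B3) because

$$
\|p-u_{ref}\|\le\|p-v\|+(1-\lambda)\|u-u_{ref}\|\le\eta_n+(1-\lambda)\epsilon=\epsilon.
$$

Hence $p\in\mathfrak B^m_n(\epsilon)$. Using $p\le v$ at $X(z)$ and $p\ge v-\eta_n$ at $Y$, we get

$$
\pi^m_n(z)\le\Pi(z,p)\le\Pi(z,v)+\eta_n=\Pi(z,u)+\lambda\,\Pi(z,u_{ref}-u)+\eta_n.
$$

The increments of $u_{ref}$ and $u$ from $Y$ to $X(z)$ lie both in $[0,1]$ or both in $[-1,0]$, so $\Pi(z,u_{ref}-u)\le1$. Taking the infimum over $u$ proves the upper bound in (4). The lower bound is Theorem 1.

Finally, $(1+1/\epsilon)\eta_n\le\delta<1$ forces $\eta_n\le\epsilon$. Then $\pi^m\le\pi^m_n\le\pi^m+\delta$, which gives (1). $\square$

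We now express the result in terms of the original degree conditions. Condition (2) cannot hold for $\epsilon=0$ or $\epsilon=1$, so case (a) below contains the whole corrected theorem, with a factor 2 to spare.

**Proposition 1.** *For $\epsilon,\delta\in(0,1)$, the inclusions (1) hold in each of the following cases:*

- *(a) $\Lambda^*(n)\le2\delta\epsilon$;*
- *(b) $\Lambda(n)\le\delta\epsilon$ and $L\le8$;*
- *(c) $\Lambda(n)\le\delta$, $L\le4$ and $\epsilon\ge1/3$.*

*Proof.* Monotonicity and concavity of $u_{ref}$ give $\eta_n\le\max\{1,L/4\}\rho_n$. In the three cases, $(1+1/\epsilon)\eta_n$ is therefore at most $\Lambda^*(n)/(2\epsilon)$, $\Lambda(n)/\epsilon$ and $\Lambda(n)$, respectively. $\square$

We turn to the convergence theorem. Let $\xi^m$ and $\xi^m_n$ be the suprema in models RSD-P and BSD-P, and let $\Xi^m$ and $\Xi^m_n$ be their sets of maximizers.

**Theorem 3.** *Let $0<\epsilon\le1$. Assume that $\mathfrak Z$ is convex and compact, that $X(\cdot)$ is concave, that $\Psi^m(0)$ is closed and contains an interior point $\tilde z$ of $\mathfrak Z$, and that $f$ is continuous at each point of $\Psi^m(0)$. Then, as $n\to\infty$,*

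$$
\xi^m_n\to\xi^m\qquad\text{and}\qquad\sup_{z\in\Xi^m_n}\operatorname{dist}(z,\Xi^m)\to0,
$$

*where the supremum is read as $0$ if $\Xi^m_n$ is empty.*

*Proof.* For each $u\in\mathfrak U^m(\epsilon)$ there are numbers $e_n\to0$ such that $\pi^m_n\le\Pi(\cdot,u)+e_n$ for large $n$. For $\epsilon<1$ this follows from (4). For $\epsilon=1$, condition (B3) is automatic, so $B_n(\cdot;Tu)\in\mathfrak B^m_n(1)$. The first three inequalities of (5), with $v=u$, then give $e_n=u(1/(4\sqrt n))$.

Let $z_n\in\Psi^m_n(0)$ converge to $\bar z$ along a subsequence. For $0<t<1$, the point $y_t:=(1-t)\bar z+t\tilde z$ is interior to $\mathfrak Z$. The finite concave function $\Pi(\cdot,u)$ is continuous there, so along the subsequence

$$
\Pi(y_t,u)=\lim\Pi\big((1-t)z_n+t\tilde z,u\big)\ge-(1-t)\lim e_n=0.
$$

As $u$ is arbitrary, $y_t\in\Psi^m(0)$. Letting $t\to0$ gives $\bar z\in\Psi^m(0)$.

Now choose any $z_n\in\Psi^m_n(0)$ with $f(z_n)\ge\min\{\xi^m_n-1/n,\,n\}$. Every subsequence has a further subsequence converging to some $\bar z\in\Psi^m(0)$. Since $\xi^m_n\ge\xi^m$ by Theorem 1, along this subsequence

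$$
\xi^m\le\liminf\xi^m_n\le\limsup\xi^m_n\le f(\bar z)\le\xi^m.
$$

Hence $\xi^m_n\to\xi^m$, and all limit points of $(z_n)$ lie in $\Xi^m$. The second claim follows because $z_n$ may be any point of $\Xi^m_n$ whenever that set is nonempty. $\square$

The original statement omits the hypotheses that $\epsilon>0$ and that $\Psi^m(0)$ is closed. Its proof uses both, and neither follows from the other assumptions.

- With $\epsilon=0$, take $u_{ref}$ and $\mu$ as in Section 1, $\mathfrak Z=[0,2]$, $X(z)=z$, $Y=1$ and $f(z)=-z$. Then $\xi^m=-1$, while $\xi^m_n=0$ for all $n$.
- Closedness is automatic when $X(\cdot)$ is continuous, but concavity does not ensure it. Take $\Theta=\mathfrak Z=[0,1]$, $X(z)=\mathbf 1_{\{z<1\}}$, $Y=1/2$ and $f(z)=z$. Then $\Psi^m(0)=[0,1)$ and there is no maximizer.

## 4 Case Study: Sharpness of the Error Bound

The example in Section 1 relies on an empty set of polynomials. We now show that the order of the bound (4) is attained with a nonempty set.

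Let $\Theta=[-2,2]$, $m=2$, $M=3$, $0<\epsilon\le2^{-8}$ and $n\ge2\epsilon^{-2}$. Put

$$
\ell:=64\epsilon,\qquad a:=\frac1{32\sqrt n},\qquad \psi(x):=\sqrt{x^2+(a/8)^2}-a/8.
$$

Then $K\le4$ and $a<\ell\le1/4$. The function $\psi$ is smooth, even and convex, with $|\psi'|\le1$ and $(|x|-a/8)_+\le\psi(x)\le|x|$. Let $\mu$ have masses $\frac14,\frac12,\frac14$ at $-\ell,0,\ell$, and take

$$
u_{ref}(x):=\frac{x+2}4+\frac{\psi(2)-\psi(x)}{16}.
$$

This function satisfies (A1) and (A2), and its slope lies in $[3/16,5/16]$.

For $z\in\mathfrak Z:=[0,1]$, let $X(z)$ take the values $-2,0,2$ with probabilities $\frac{1-z}2,\frac12,\frac z2$. Let $Y$ take the values $-1,1,2$ with probabilities $\frac14,\frac14,\frac12$.

Here $\eta_n=\rho_n\le5/(4\sqrt n)\le\epsilon$. By Theorem 2, the set $\mathfrak B^2_n(\epsilon)$ is nonempty and $\pi^2_n-\pi^2\le5/(2\epsilon\sqrt n)$. The next proposition gives a lower bound of the same order.

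**Proposition 2.** *Let $\gamma:=2^{-21}/(\epsilon\sqrt n)$ and $z_0:=31/32-2\gamma$. Then $\pi^2(z_0)\le-\gamma$ and $\pi^2_n(z_0)\ge\gamma$. In particular, the first and last inclusions in (1) both fail for $0<\delta<\gamma$.*

*Proof.* Write $D_g(s):=16\,[2g(0)-g(s)-g(-s)]$. For every $g$ satisfying (A2),

$$
\Pi(z_0,g)=\frac{D_g(1)}{64}+\frac{z_0-1}2=\frac{D_g(1)-1}{64}-\gamma. \tag{6}
$$

For the first claim, let $b:=\psi(2)/32-\epsilon\in[0,1/16]$ and

$$
u(x):=u_{ref}(x)+\frac{\psi(x)}{32}-\epsilon-b\,(|x|-1)_+^3.
$$

This function is $C^2$ and concave, and it satisfies (A2). Its slope lies in $[1/32,15/32]$, so $0\le u'\le3u_{ref}'$, which gives (A1) and (A4). On $[-\ell,\ell]$ we have $|u-u_{ref}|\le\epsilon$, which gives (A3). Since $D_u(1)=\psi(1)\le1$, identity (6) yields $\pi^2(z_0)\le-\gamma$.

For the second claim, let $p=B_n(\cdot;c)\in\mathfrak B^2_n(\epsilon)$. By (B1), (B2) and (B4),

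$$
\sum_j|\Delta^2c_j|=\Delta c_0-\Delta c_{n-1}\le c_1\le5/n.
$$

For $t\in[1/4,3/4]$ and $|s|\le\pi$, we have $|1-t+te^{\mathrm is}|^2=1-4t(1-t)\sin^2(s/2)\le e^{-3s^2/(4\pi^2)}$. Fourier inversion therefore gives

$$
\phi_{n-2,j}(t)\le\frac1{2\pi}\int_{-\pi}^{\pi}|1-t+te^{\mathrm is}|^{n-2}\,ds\le\sqrt{\frac{2\pi}{3(n-2)}}\le\frac2{\sqrt n}.
$$

By (3), rescaled to $\Theta$, we obtain $|p''|\le\frac{n^2}{16}\cdot\frac5n\cdot\frac2{\sqrt n}\le\sqrt n$ on $[-1,1]$. Hence

$$
D_p(a)\le16\sqrt n\,a^2=a/2.
$$

On the other hand, (B3) gives

$$
D_p(\ell)\ge D_{u_{ref}}(\ell)-64\int|p-u_{ref}|\,d\mu\ge2\psi(\ell)-64\epsilon\ge\ell-a/4.
$$

The convex function $F(s):=D_p(s)-s+a/4$ thus has $F(a)\le-a/4$ and $F(\ell)\ge0$. Its slope on $[\ell,1]$ is then at least $a/(4\ell)$, so

$$
D_p(1)\ge1-\frac a4+\frac{(1-\ell)a}{4\ell}\ge1+\frac a{8\ell}=1+128\gamma.
$$

By (6), $\Pi(z_0,p)\ge\gamma$. $\square$

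It follows that neither correction in (2) suffices alone.

- **The factor $\epsilon$ is needed.** For $\epsilon=2^{-25}$ and $\delta=15/\sqrt n$, we have $\Lambda(n)\le\Lambda^*(n)\le\delta<\gamma$, so (1) fails.
- **The factor $1+L/n$ must be changed.** Stretch the example to length $L=2^{27}$ and take $n\ge L$. The functions $\pi^2$ and $\pi^2_n$ are unchanged, while $\Lambda(n)\le40/(L\sqrt n)$. For $\delta=5\gamma/8$ we have $\Lambda(n)\le\delta\epsilon$, and again (1) fails.

## 5 Conclusions

The approximation theorem for RSD constraints reduces to one convex combination and the one-sided estimate (5). These give the explicit error bound $(1+1/\epsilon)\eta_n$, which implies the corrected approximation and convergence theorems of Hu and Stepanyan (2015). As a bound valid for all reference functions and measures, it cannot be improved by more than a constant factor for small $\epsilon$ and large $n$.

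## References

Bernstein, S. 1912. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov* (2) **13** 1–2.

Cui, T., F. Pillichshammer. 2026. Bernstein approximation and beyond: Proofs by means of elementary probability theory. *Elem. Math.* **81**(1) 1–7.

Gal, S. G. 1995. Properties of the modulus of continuity for monotonous convex functions and applications. *Internat. J. Math. Math. Sci.* **18**(3) 443–446.

Guo, S., H. Xu, S. Zhang. 2024. Utility preference robust optimization with moment-type information structure. *Oper. Res.* doi:10.1287/opre.2023.2464.

Hu, J., G. Stepanyan. 2015. Reference-based almost stochastic dominance rules with application in risk-averse optimization. arXiv:1512.07953.

Hu, J., G. Stepanyan. 2017. Optimization with reference-based robust preference constraints. *SIAM J. Optim.* **27**(4) 2230–2257.

Kac, M. 1938. Une remarque sur les polynômes de M. S. Bernstein. *Studia Math.* **7** 49–51.

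Mathé, P. 1999. Approximation of Hölder continuous functions by Bernstein polynomials. *Amer. Math. Monthly* **106**(6) 568–574.

Popoviciu, T. 1935. Sur l'approximation des fonctions convexes d'ordre supérieur. *Mathematica* **10** 49–54.

Robinson, S. M. 1975. An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13** 271–273.

Wu, Q., H. Xu. 2022. Preference robust modified optimized certainty equivalent. arXiv:2203.10762.
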